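# Two Feedback States Make Policy Iteration Exponential: A Dichotomy for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which recurrence structures allow Howard's policy iteration to be slow on deterministic Markov decision processes (MDPs). Fix a strongly connected digraph $H$, and consider the $N$-state MDPs that move among hub states along the edges of $H$ and are acyclic between visits to hubs. If one vertex meets every cycle of $H$, the algorithm stops within $N^2+N$ iterations. For every other $H$, it can require $\exp(\Omega(N))$ iterations. This dichotomy holds for both discounted and average rewards. In particular, the algorithm is exponential on unichain deterministic MDPs, and also on planar ones, even when two states meet every cycle. The main tool is an acyclic register that reads a binary counter from the gain of the current policy.

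**Keywords.** deterministic Markov decision processes; policy iteration; unichain condition; feedback vertex sets.

## 1 Introduction

Policy iteration (Howard, 1960) solves an MDP by repeatedly evaluating a policy and letting all states switch to greedy actions at once. Its average-reward theory is organized by recurrence structure (Puterman, 1994). In a *unichain* MDP, each policy has one recurrent class, all states share one gain, and the algorithm compares only biases. In a multichain MDP, a state may give up bias to reach a class of higher gain.

Zhong and Ye (2026) recently proved that the algorithm can take exponentially many iterations on deterministic MDPs, improving the quadratic bounds of Hansen and Zwick (2010) and Asadi et al. (2025). Dantzig's single-switch rule is strongly polynomial on these MDPs (Post and Ye, 2015; Zhong and Ye, 2026), and Zhong and Ye call the gap a price of algorithmic anarchy. Qiao et al. (2026) recover a polynomial bound by vetoing some simultaneous switches.

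Both exponential constructions of Zhong and Ye are multichain. They hold a counter on one cycle and copy it to a disjoint cycle, which then attracts the other states. The copying connections create $\Omega(N)$ disjoint cycles, where $N$ is the number of states. Hence every *feedback set*, meaning a set of states that meets all cycles, has linear size.

At the other extreme, a single feedback state makes the algorithm fast. Madani (2002) obtained polynomial bounds through a connection with Newton's method. Akian and Gaubert (2013) bounded the iteration count using the mean return time to a state that is recurrent under all policies. This leaves the question of where the exponential behavior begins. Does it need several recurrent classes, or at least a large feedback set?

**Our contributions.** It needs neither, and we locate the threshold exactly. The first three results hold for both reward criteria, and all our instances have at most three actions per state.

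- **Exponential lower bound for unichain MDPs.** Howard's policy iteration can require $\exp(\Omega(N))$ iterations on unichain deterministic MDPs with a feedback set of size two (Theorem 1). The run contains no ties. Thus no tie-breaking rule, and no change in the treatment of multiple recurrent classes, makes the algorithm polynomial.
- **Exponential lower bound for planar MDPs.** The same bound holds for planar transition graphs with a feedback set of size two (Theorem 2).
- **A dichotomy.** These two constructions account for all obstructions. Fix any strongly connected *skeleton*, the digraph describing how the process may pass between feedback states. The algorithm is strongly polynomial if one vertex meets all cycles of the skeleton, and exponential otherwise (Theorem 8).
- **Binary rewards.** For discounted MDPs, every hard skeleton remains superpolynomial with rewards in $\{0,1\}$ (Corollary 10).

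To our knowledge, no superpolynomial lower bound was known for deterministic MDPs that are unichain, are planar, or have a bounded feedback set. Table 1 places the results in context.

*Table 1: Worst-case iteration counts on deterministic MDPs.*

| Structure | Iterations | Source |
|---|---|---|
| One feedback state | at most $N^2+N$ | Proposition 7; polynomiality was known |
| Two feedback states, unichain | $\exp(\Omega(N))$ | Theorem 1 |
| Two feedback states, planar | $\exp(\Omega(N))$ | Theorem 2 |
| $\Theta(N)$ feedback states, multichain | $\exp(\Omega(N))$ | Zhong and Ye (2026) |

We borrow two devices from Zhong and Ye: exit rewards that increase along a path, so that the whole path is selected at once, and short delay paths that keep a bit at zero. Delays of this kind go back to Friedmann (2009) and Fearnley (2010). In place of copying bits, our registers recover them from the gain by successive approximation, as an analog-to-digital converter does.

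## 2 Lower bounds with two feedback states

In a deterministic MDP, action $a$ at state $s$ earns $r(s,a)$ and leads to $f(s,a)$. The MDP is unichain exactly when every two cycles of its transition graph share a state.

With discount $\gamma<1$, let $V_\gamma^\pi$ be the value function of a policy $\pi$. Howard's policy iteration selects at every state an action maximizing $r(s,a)+\gamma V_\gamma^\pi(f(s,a))$.

With average rewards, the gain $J^\pi(s)$ is the mean reward of the cycle reached from $s$. The bias $V^\pi$ vanishes at one state of each cycle of $\pi$ and satisfies $V^\pi(s)=Q^\pi(s,\pi(s))$, where
$$Q^\pi(s,a)=r(s,a)-J^\pi(s)+V^\pi(f(s,a)).$$
The algorithm selects at every state a lexicographic maximizer of
$$\bigl(J^\pi(f(s,a)),\,Q^\pi(s,a)\bigr).\tag{1}$$
Under both criteria, a current action that is a maximizer is kept. We omit $\pi$ when it is clear.

**Theorem 1.** *There is a family of unichain deterministic MDPs with $N$ states, at most three actions per state, and a feedback set of size two, on which Howard's policy iteration performs $\exp(\Omega(N))$ iterations from a specified initial policy. This holds for average rewards and for every discount $\gamma\in[1-2^{-CN},1)$, where $C$ is a constant. The rewards are nonnegative integers with $O(N)$ bits.*

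**Theorem 2.** *Theorem 1 also holds with "unichain" replaced by "planar".*

This section develops the tools common to both proofs.

### 2.1 Strict runs

A sequence of policies is a *strict run* if distinct cycles of each policy have distinct means, and each policy after the first selects the unique maximizer of (1) under its predecessor at every state. Strict runs do not depend on tie-breaking or on the normalization of the bias. They also transfer to the discounted criterion.

**Lemma 3.** *Suppose the rewards are integers of magnitude at most $R$, where $R\ge1$. If $0<1-\gamma\le1/(100N^3R)$, then discounted policy iteration follows every strict run. This remains true after each reward is perturbed by at most $1/(100N^2)$.*

*Proof.* Compare the maximizer of (1) with another action. Either its successor has a gain larger by at least $1/N^2$, or both successors reach the same cycle and its $Q$-value is larger by at least $1/N$. After the perturbation, these margins are at least $1/(2N^2)$ and $1/(2N)$, and $|V|\le B:=4NR$.

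Along the trajectory $s=s_0,s_1,\ldots$, the rewards are $J(s)+V(s_\tau)-V(s_{\tau+1})$. Therefore
$$V_\gamma(s)=\frac{J(s)}{1-\gamma}+V(s)-A(s),\qquad A(s):=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau V(s_{\tau+1}).$$
Here $|A|\le B$ and $|A(s_0)-A(s_1)|\le2B(1-\gamma)$.

If the gains differ, they contribute at least $49NR$ to the discounted comparison, while the other terms contribute at most $20NR$. If both successors reach the same cycle, their $A$-values differ by at most $4NB(1-\gamma)$. The discounted comparison then differs from the difference of $Q$-values by at most $6NB(1-\gamma)<1/(2N)$. ∎

### 2.2 Formal construction of a register

Fix $d\ge3$ and set
$$D=15,\qquad n=Dd,\qquad G=Dn,\qquad \Gamma=5G,\qquad \eta_m=-D(n-m)\quad(0\le m\le n).$$
Thus $-G\le\eta_m\le0$. An *action of length $\ell$* is one transition carrying the stated reward, followed by $\ell-1$ zero-reward transitions through new single-action states. The default length is one.

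**Two reward scales.** Our instances have $N=\Theta(d)$ states. Each reward has the form $\rho+\varepsilon\sigma$, where $\rho$ and $2\sigma$ are integers, $|\sigma|\le9\cdot2^d$, and $\varepsilon=1/(100N2^d)$. We call $\rho$ the *coarse part*.

Every cycle selected during our runs has total coarse reward zero. Each bias or $Q$-value is therefore within $1/5$ of an integer, which we also call its coarse part. Between two actions leading to the same cycle, a larger coarse part wins strictly.

**States and actions.** A *register with unit $U$*, where $U\le18$ is a positive integer, is attached to two outside states: a *clock* $c$ and an *end* $z$. It consists of

- a *spine* $x_0,\ldots,x_{n-1}$, where we write $x_n=z$;
- *probes* $g_0,\ldots,g_{d-1}$;
- a *rail* $y_2\to\cdots\to y_{n-1}\to y_n=c$ of single-action states with zero rewards.

Block $i$ consists of the states $x_m$ with $m=iD+j$ and $0\le j<D$. Its *head* is $x_{iD}$. The actions are as follows.

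| State | Action | Endpoint | Reward | Length |
|---|---|---|---|---|
| $x_m$ | next | $x_{m+1}$ | $\varepsilon U2^i$ if $j=0$, else $0$ | $1$ |
| $x_m$ | skip | $g_i$ | $-j$ | $1$ |
| $x_m$ | exit | $c$ | $\eta_m$ | $1$ |
| $g_i$ | pass | $x_{(i+1)D}$ | $0$ | $D-1$ |
| $g_i$ | rail | $y_{iD+2}$ | $-\Gamma+\varepsilon(\tfrac12-U2^i)$ | $1$ |

The register contains no cycle.

### 2.3 Binary encoding and register updates

For $b=\sum_{i<d}2^ib_i$ with $b_i\in\{0,1\}$, we define two kinds of configuration.

- In $\mathrm{Stored}(b,\alpha)$, where $1\le\alpha\le D-1$, all probes select *pass*. If $b_i=1$, all states of block $i$ select *next*. If $b_i=0$, its last $\alpha$ states select *next* and the others select *skip*.
- In $\mathrm{Open}(b)$, all spine states select *exit*, and $g_i$ selects *rail* exactly when $b_i=1$.

In a stored configuration with gain $\mu$, each block is crossed from its head in $D$ transitions, so
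$$V(x_{iD})=V(z)+\varepsilon U\sum_{l\ge i}2^lb_l-(n-iD)\mu.\tag{2}$$

For a *target* $k$, let $\Phi_k(b)$ be the number whose $i$-th bit is one exactly when $2^i+\sum_{l>i}2^lb_l\le k$. Write $\widehat k=\Phi_k(k-1)$.

**Lemma 4.** *For $1\le k<2^d$, the number $\widehat k$ is odd and $\Phi_k(\widehat k)=\Phi_k(k)=k$.*

*Proof.* If $b$ and $k$ agree above position $i$, then bit $i$ of $\Phi_k(b)$ is $k_i$. In particular, $\Phi_k(k)=k$.

Let $\lambda$ be the position of the lowest one in $k$. The same observation shows that $\widehat k$, and then $\Phi_k(\widehat k)$, agrees with $k$ in all positions $i\ge\lambda$. For $i<\lambda$, the tested sum is at most $k-1$ when $b=k-1$, and exceeds $k$ when $b=\widehat k$. These bits are therefore one in $\widehat k$ and zero in $\Phi_k(\widehat k)$. ∎

Let $v(s)$ denote the coarse part of $V(s)-V(c)$.

**Lemma 5 (Register updates).** *Suppose $c$ and $z$ reach the same cycle, which has coarse reward zero. One iteration has the following effects, with a unique maximizer at every state of the register.*

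1. ***Hold.*** *If $v(z)\ge0$ and $\alpha\le D-2$, then $\mathrm{Stored}(b,\alpha)$ becomes $\mathrm{Stored}(b,\alpha+1)$.*
2. ***Sample.*** *If $V(z)-V(c)=-\Gamma-\varepsilon\omega$ with $\omega$ an integer and $v(z)=-\Gamma$, then $\mathrm{Stored}(b,\alpha)$ becomes $\mathrm{Open}(\Phi_k(b))$, where $k=\lfloor\omega/U\rfloor$.*
3. ***Write.*** *If $v(z)=0$, then $\mathrm{Open}(b)$ becomes $\mathrm{Stored}(b,1)$.*

*Proof.* All register states have the same gain. We measure action values relative to $V(c)$. In a stored configuration, a state $x_{iD+j}$ selecting *skip* has coarse value $v(z)-j$. All other spine states and all probes have coarse value $v(z)$.

*Hold.* The probes prefer *pass* because $v(z)>-\Gamma$. On the spine, *exit* loses to *skip* because $\eta_m\le-D<v(z)-j$. If $x_{m+1}$ is in the same block and selects *skip*, then *skip* beats *next* at $x_m$ by one coarse unit. Otherwise, *next* wins by $j$ coarse units when $j\ge1$. Since $\alpha\le D-2$, only the head of a block with $b_i=1$ remains. Both routes from it reach $x_{(i+1)D}$ in $D$ transitions, and *next* wins by $\varepsilon U2^i$.

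*Sample.* On the spine, *exit* has coarse value at least $-G$, and the other actions have at most $-\Gamma$. From $g_i$, the rail reaches $c$ in $n-iD-1$ transitions, and *pass* reaches $z$ in the same number. By (2),
$$Q(g_i,\text{rail})-Q(g_i,\text{pass})=\varepsilon\Bigl(\omega+\tfrac12-U\bigl(2^i+\textstyle\sum_{l>i}2^lb_l\bigr)\Bigr).$$
This difference is nonzero, and it is positive exactly when bit $i$ of $\Phi_k(b)$ is one.

*Write.* Now $v(x_m)=\eta_m$ for $0\le m\le n$. The probes prefer *pass* because $-G>-\Gamma$, and *next* beats *exit* because $\eta_{m+1}>\eta_m$. If $b_i=1$, then *skip* has coarse value at most $-\Gamma$, so *next* wins throughout block $i$. If $b_i=0$, the coarse advantage of *skip* over *next* is $D(D-1-j)-j$. This is positive for $j\le D-2$ and negative for $j=D-1$. ∎

By Lemmas 4 and 5, two samples with target $k$ advance a register from $k-1$ to $k$. We will obtain $\omega$ by comparing two routes whose lengths differ by the length $\Lambda$ of the current cycle. Their bias difference contains the term $\Lambda\mu$, which is the total reward of that cycle.

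## 3 Proofs of the lower bounds

### 3.1 Formal construction of the unichain family

**States.** There are three *hubs* $h_i$ with $i\in\mathbb Z_3$, six *selectors* $e_j$ with $j\in\mathbb Z_6$, and eighteen *modules* $p=0,\ldots,17$. Within module $p$, write
$$h'=h_p,\qquad h=h_{p+1},\qquad c=h_{p+2}.$$
The module contains four states $\tilde z,w',w,z$ and two registers with clock $c$. The *timer* has unit $9$ and end $\tilde z$. The *working register* has unit $18$ and end $z$. Let $g$ be the timer's lowest probe $g_0$.

**Actions and rewards.** Set $\Lambda=n+4$. Hub $h_i$ has a *forward* action to $h_{i-1}$ with reward $\Gamma$. It also has an action with reward $-\Gamma$ to each of the two selectors $e_j$ with $j+1\equiv i\pmod 3$. For each of the three modules $p\equiv j\pmod6$, selector $e_j$ has an action with reward $\varepsilon p$ to the state $x_0$ of its working register. The remaining actions of module $p$ are listed below.

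| State | Endpoints, with rewards |
|---|---|
| $\tilde z$ | $c$: $0$; $\quad h'$: $\Gamma+\varepsilon(p+3)$, length $\Lambda+2$ |
| $w'$ | $c$: $-4G$; $\quad h'$: $\Gamma+\varepsilon(p-9)$, length $\Lambda$ |
| $w$ | $c$: $-3G$; $\quad g$: $-G$; $\quad w'$: $0$ |
| $z$ | $c$: $0$; $\quad w$: $0$ |

**Recurrence structure.** Deleting the hubs leaves an acyclic graph. A path leaving a hub must visit a different hub before it can return. Every cycle therefore contains at least two of the three hubs. Hence the MDP is unichain, and $\{h_0,h_1\}$ is a feedback set.

When the working register of module $p$ stores $b$, its *ring* is the cycle
$$h\to e_p\to x_0\rightsquigarrow z\to c\to h.$$
The ring has length $\Lambda$ and total reward $\varepsilon(18b+p)$.

### 3.2 Binary counting under policy iteration

At time $t$, module $p$ has *local time* $\tau=t-p$. Write $\tau=18\kappa+\phi$ with $0\le\phi<18$, and call $\phi$ its *phase*. A policy is *$t$-regular* if it satisfies the following conditions.

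**(R1)** Hub $h_{t+1}$ selects $e_t$, and the other two hubs move forward. Selectors $e_t$ and $e_{t+1}$ select modules $t$ and $t+1$ modulo $18$, respectively.

**(R2)** In each module, let $k=\lfloor(\tau-6)/9\rfloor$. Set $b=\widehat k$ if $\tau-9k\le8$, and $b=k$ otherwise. The timer and the states $\tilde z,w',w,z$ are configured as in Table 2.

**(R3)** Each working register has the following configuration.

| Phase $\phi$ | $0,\ldots,11$ | $12$ | $13,14$ | $15$ | $16,17$ |
|---|---|---|---|---|---|
| Configuration | $\mathrm{Stored}(\kappa,\phi+3)$ | $\mathrm{Open}(\widehat{\kappa+1})$ | $\mathrm{Stored}(\widehat{\kappa+1},\phi-12)$ | $\mathrm{Open}(\kappa+1)$ | $\mathrm{Stored}(\kappa+1,\phi-15)$ |

*Table 2: Choices within a module. A slash separates the cases $b$ even and $b$ odd. The last four rows give coarse action values relative to $V(c)$, in units of $G$ and in the order listed in Section 3.1.*

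| $\tau\bmod3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| Timer | $\mathrm{Open}(b)$ | $\mathrm{Stored}(b,1)$ | $\mathrm{Stored}(b,2)$ |
| $\tilde z$ and $w'$ select | $c$ | $h'$ | $h'$ |
| $w$ selects | $c$ | $g\,/\,c$ | $w'$ |
| $z$ selects | $c$ | $c$ | $w\,/\,c$ |
| Values at $\tilde z$ | $0,\ 10$ | $0,\ 10$ | $0,\ -5$ |
| Values at $w'$ | $-4,\ 10$ | $-4,\ 10$ | $-4,\ -5$ |
| Values at $w$ | $-3,\ (\ge-2\,/\,{-6}),\ -4$ | $-3,\ 9,\ 10$ | $-3,\ -6,\ -5$ |
| Values at $z$ | $0,\ -3$ | $0,\ (9\,/\,{-3})$ | $0,\ -5$ |

**Lemma 6 (Binary counting).** *For $36\le t<9\cdot2^d$, a $t$-regular policy has gain $\varepsilon t/\Lambda$. Its update has a unique maximizer at every state and is $(t+1)$-regular.*

**Proof overview.** The forward actions form a triangle of mean reward $\Gamma$, far better than any ring. Two of these actions are always selected. In each iteration the third hub takes its forward action, but another hub simultaneously gives up its own to close a ring that is better by $\varepsilon$. Meanwhile, each timer tracks the gain. Its lowest bit tells the working register when to advance, so that a new ring is ready at every step.

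*Proof.* By (R1)–(R3), the policy contains the ring of the module with phase zero. Its reward is $\varepsilon(18\kappa+p)=\varepsilon t$. The common gain $\mu$ therefore satisfies $\Lambda\mu=\varepsilon t$.

**Step 1. The states $\tilde z,w',w,z$.** If $\tau\not\equiv2\pmod3$, the policy contains the forward action $h'\to c$. Otherwise it contains the forward actions $c\to h\to h'$. Hence
$$V(h')-V(c)=\begin{cases}\Gamma-\mu,&\tau\equiv0,1\pmod3,\\-2\Gamma+2\mu,&\tau\equiv2\pmod3.\end{cases}\tag{3}$$
When the timer is stored, $v(g)=v(\tilde z)$. When it is open, $v(g)=\eta_D\ge-G$ for even $b$, and $v(g)=-\Gamma$ for odd $b$.

These facts and (3) give the last four rows of Table 2, from top to bottom. In every case the maximizer is unique and is the action prescribed in the cyclically next column.

**Step 2. The timers.** A timer writes when $\tau\equiv0$ and holds when $\tau\equiv1\pmod3$. When $\tau\equiv2$, equation (3) gives
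$$V(\tilde z)-V(c)=-\Gamma+\varepsilon(p+3)-\Lambda\mu=-\Gamma-\varepsilon(\tau-3).$$
The timer therefore samples with target $\lfloor(\tau-3)/9\rfloor$. This target is $k$ at $\tau=9k+8$ and $\tau=9k+11$, and it is $k+1$ at $\tau=9k+14$. Lemmas 4 and 5 now give (R2) at time $t+1$.

**Step 3. The working registers.** Since $\widehat k$ is odd, $b$ is even exactly in phases $9,\ldots,14$. By Table 2, $z$ selects $w$ exactly in phases $11$ and $14$. It then reaches $h'$ through $w,w'$ in $\Lambda+2$ transitions, so
$$V(z)-V(c)=-\Gamma+\varepsilon(p-9)-\Lambda\mu=-\Gamma-\varepsilon(\tau+9).$$
Both samples have target $\lfloor(\tau+9)/18\rfloor=\kappa+1$. In every other phase $v(z)=0$. The register then writes in phases $12$ and $15$, and otherwise holds with $\alpha\le13=D-2$. This gives (R3) at time $t+1$.

**Step 4. The selectors.** Call a module *ready* if $\phi\notin\{11,12,14,15\}$. If a ready module's working register stores $b'$, then (2) shows that the selector's action to it has value
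$$V(c)+\varepsilon(18b'+p)-(n+2)\mu.\tag{4}$$
The number $18b'+p$ equals $t-\phi$ for $\phi\le10$, equals $t+2$ for $\phi=16$, and equals $t+1$ for $\phi=17$. An action to a module that is not ready has coarse value at most $-G$ relative to $V(c)$.

The three modules of a selector share a clock, and their phases are spaced six apart. At least two are ready. Their values in (4) are distinct because their indices differ modulo $18$, so the maximizer is unique.

A module in phase $16$ or $17$ competes only with modules in phases at most $11$, and therefore wins. Thus $e_{t+1}$ and $e_{t+2}$ select modules $t+1$ and $t+2$.

**Step 5. The hubs.** All modules entered from a hub $h$ have the same local time modulo $3$. Suppose it is $0$ or $1$. Relative to $V(c)$, the forward action has coarse value $2\Gamma$ by (3), and both selectors give at most $-\Gamma$. So $h$ moves forward.

The remaining hub is $h=h_{t+2}$. It currently moves forward, and $V(c)=\Gamma-\mu+V(h)$. By (4), an action to a selector that points to a ready module exceeds $V(h)$ by
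$$\varepsilon(18b'+p)-\Lambda\mu=\varepsilon(18b'+p-t).$$
For $e_{t+1}$ this difference is $\varepsilon$. The other selector points to a module in phase $2$, $8$, or $14$. The first two cases give a negative difference, and the third loses in its coarse part. Hence $h_{t+2}$ selects $e_{t+1}$, which completes (R1). ∎

*Proof of Theorem 1.* Conditions (R1)–(R3) concern disjoint sets of states, so a $36$-regular policy exists. Lemma 6 gives a strict run of $9\cdot2^d-36$ iterations, and $N=\Theta(d)$. Multiplying the rewards by $2/\varepsilon$ and adding a common constant preserves the run and yields nonnegative integers with $O(N)$ bits. Lemma 3 gives the discounted statement. ∎

Before rescaling, the gain stays below $1$ throughout this run, although the three forward actions achieve gain $\Gamma$.

### 3.3 Proof of Theorem 2

**States and actions.** Take two copies, indexed by $j\in\{0,1\}$, of the following structure. It has a hub $h$, states $z,u,u'$, and a register with unit $2$, clock $h$, and end $z$. Write $h'$ for the hub of the other copy, and now set $\Lambda=n+2$.

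| State | Endpoints, with rewards |
|---|---|
| $h$ | $x_0$: $\varepsilon j$; $\quad h'$: $-4\Gamma$; $\quad u$: $2\Gamma$ |
| $z$ | $h$: $0$; $\quad h'$: $-5\Gamma-\varepsilon$, length $\Lambda+1$; $\quad u$: $\Gamma-\varepsilon$, length $\Lambda+1$ |
| $u$ | $h$: $-3\Gamma$; $\quad u'$: $0$ |
| $u'$ | $h$: $-4\Gamma$; $\quad h'$: $-4\Gamma$ |

The two hubs form a feedback set. When copy $j$ stores $b$, its ring $h\to x_0\rightsquigarrow z\to h$ has length $\Lambda$ and reward $\varepsilon(2b+j)$.

**Planarity.** Draw the spine and $z$ on a horizontal line, each probe below its block, and the rail on a lower line. This drawing has no crossings. The spine, $z$, and the last rail state lie on its outer face, so $h$ can be joined to all of them.

Up to subdivisions and parallel edges, the copy's actions among $h,z,u,u',h'$ form a wheel with center $h$ and rim $z,u,u',h'$. Glue each register to its wheel along the edge $hz$, and glue the two wheels along $hh'$. Gluing along an edge preserves planarity.

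**Binary counting.** For $6\le t\le12(2^d-1)$, write $t-6j=12\kappa+\phi$ with $0\le\phi<12$. Define $\pi_t$ on copy $j$ by Table 3. The phases of the two copies differ by six.

*Table 3: The planar run. The last column gives coarse action values at $h$, $z$, $u$, and $u'$, relative to $V(h)$ and in units of $\Gamma$.*

| $\phi$ | $h,z,u,u'$ select | Register | Action values |
|---|---|---|---|
| $0$ | $x_0,h,u',h'$ | $\mathrm{Stored}(\kappa,2)$ | two gains |
| $1,\ldots,5$ | $x_0,h,h,h$ | $\mathrm{Stored}(\kappa,\phi+2)$ | $(0,\le-6,-1)$, $(0,\le-7,-2)$, $(-3,-4)$, $(-4,\le-6)$ |
| $6$ | $x_0,h,h,h$ | $\mathrm{Stored}(\kappa,8)$ | two gains |
| $7$ | $h',h',h,h'$ | $\mathrm{Stored}(\kappa,9)$ | $(-1,0,-1)$, $(0,-1,-2)$, $(-3,0)$, $(-4,0)$ |
| $8$ | $h',h,u',h'$ | $\mathrm{Open}(\widehat{\kappa+1})$ | $(-\frac15,0,2)$, $(0,-1,1)$, $(-3,0)$, $(-4,0)$ |
| $9$ | $u,u,u',h'$ | $\mathrm{Stored}(\widehat{\kappa+1},1)$ | $(-1,-2,0)$, $(0,-3,-1)$, $(-3,-2)$, $(-4,-2)$ |
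| $10$ | $u,h,u',h'$ | $\mathrm{Open}(\kappa+1)$ | $(-\frac15,-2,0)$, $(0,-3,-1)$, $(-3,-2)$, $(-4,-2)$ |
| $11$ | $u,h,u',h'$ | $\mathrm{Stored}(\kappa+1,1)$ | $(0,-2,0)$, $(0,-3,-1)$, $(-3,-2)$, $(-4,-2)$ |

We show that these policies form a strict run.

When the phases are $0$ and $6$, both rings are selected, and the ring in phase $0$ has the larger mean. In phase $0$, the states $u,u',h'$ reach the worse ring, so the gains force the choices $x_0,h,h,h$. In phase $6$, they force $h,z,u'$ to select $h'$, while $u$ keeps $h$ because $-3\Gamma>-4\Gamma$. Both registers hold.

At all other times there is one cycle. The selected paths give $v(h')\le-2\Gamma$ in phases $1$–$5$, $v(h')=4\Gamma$ in phases $7$–$8$, and $v(h')=2\Gamma$ in phases $9$–$11$. The last column of Table 3 follows by adding rewards along the selected paths. It gives a unique maximizer, equal to the choice in the next phase, except at $h$ in phase $11$.

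In phases $7$–$11$, the selected cycle is the other copy's ring, and $\Lambda\mu=\varepsilon(2\kappa+j+1)$. In phase $11$, the action from $h$ to $x_0$ therefore exceeds the current action by $\varepsilon(2\kappa+2+j)-\Lambda\mu=\varepsilon$, as required.

Finally, in phases $7$ and $9$, the states $h$ and $z$ select the same endpoint, and
$$V(z)-V(h)=-\Gamma-\varepsilon-\Lambda\mu=-\Gamma-\varepsilon(2\kappa+j+2).$$
The register samples with target $\kappa+1$. In all other phases $v(z)=0$, so it holds or writes. Lemmas 4 and 5 give the register column.

We obtain a strict run of length $\Omega(2^d)$ with $N=\Theta(d)$. Rescaling and applying Lemma 3 as before completes the proof. ∎

## 4 Upper bound with one feedback state

For average rewards, Akian and Gaubert (2013, Corollary 15) already give $O(MN\log N)$ iterations in this case, where $M$ is the number of state–action pairs. For completeness we prove a bound for both criteria, following the Newton viewpoint of Madani (2002).

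**Proposition 7.** *If one state meets every cycle, then Howard's policy iteration stops within $N^2+N$ iterations, for average rewards and for every discount.*

*Proof.* Let $x$ be that state, and put $\gamma=1$ for average rewards. We consider paths that end at their first visit to $x$ at a positive time. They have length at most $N$. For such a path $P$ with rewards $r_0,\ldots,r_{\ell-1}$, define the decreasing affine function
$$\psi_P(\theta)=\sum_{\tau<\ell}\gamma^\tau(r_\tau-\theta).$$
Let $P_t(s)$ be the path from $s$ under $\pi_t$, and let $\theta_t$ be the zero of $\psi_{P_t(x)}$. Then $W_t(s):=\psi_{P_t(s)}(\theta_t)$ is the value or bias of $s$ minus that of $x$. Backward induction along $P_{t+1}(s)$ gives
$$\psi_{P_{t+1}(s)}(\theta_t)\ge\max_a\bigl\{r(s,a)-\theta_t+\gamma W_t(f(s,a))\bigr\}\ge W_t(s).\tag{5}$$
Taking $s=x$ shows that $\theta_{t+1}\ge\theta_t$.

Fix $t$. Among the paths from $s$ that maximize $\psi_P(\theta_t)$, take a longest one, with length $\ell_s$ and function $\psi_s^*$. If a path $P$ from $s$ satisfies $\psi_P(\theta)\ge\psi_s^*(\theta)$ for some $\theta\ge\theta_t$, then the inequality persists for all larger $\theta$. For $\theta>\theta_t$, this holds because the affine difference is nonpositive at $\theta_t$. For $\theta=\theta_t$, it holds because $P$ is a maximizer of length at most $\ell_s$.

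We claim that
$$W_{t'}(s)\ge\psi_s^*(\theta_{t'})\qquad\text{for all }t'\ge t+\ell_s.\tag{6}$$
Use induction on $\ell_s$. The chosen path is either one transition to $x$, or one transition followed by a longest maximizer. The induction hypothesis and (5) thus give $\psi_{P_{t'}(s)}(\theta_{t'-1})\ge\psi_s^*(\theta_{t'-1})$. This inequality persists at $\theta_{t'}$, proving (6).

Let $\theta^{(\ell)}$ be the largest zero of $\psi_P$ over cycles of length $\ell$ from $x$, and let $\theta^*=\max_\ell\theta^{(\ell)}$. The zero of $\psi_x^*$ is $\theta^{(\ell_x)}$. If $\theta_t<\theta^*$, then $\psi_x^*(\theta_t)>0$, and (6) at $x$ gives
$$\theta_t<\theta^{(\ell_x)}\le\theta_{t+N}.$$
There are at most $N$ numbers $\theta^{(\ell)}$, so $\theta_{N^2}=\theta^*$. By (6), after $N$ more iterations every state follows a path maximizing $\psi_P(\theta^*)$, and no action is improving. ∎

## 5 The dichotomy

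Let $H$ be a digraph, with loops allowed. An MDP *has skeleton $H$* if it has a feedback set whose states, called *hubs*, can be identified with distinct vertices of $H$ so that the following holds. Whenever a nonempty path leads from a hub $x$ to a hub $y$ with no hub in its interior, $(x,y)$ is an edge of $H$.

The family of Theorem 2 has skeleton $H_2$, which has two vertices and all four possible edges. The family of Theorem 1 has skeleton $H_3$, the loopless bidirected triangle.

**Theorem 8.** *Fix a strongly connected digraph $H$. The following hold for average rewards, and for discounted rewards with the discount part of the input.*

1. *If some vertex meets every cycle of $H$, then Howard's policy iteration stops within $N^2+N$ iterations on every deterministic MDP with skeleton $H$.*
2. *Otherwise, it performs $\exp(\Omega(N))$ iterations on a family of deterministic MDPs with skeleton $H$, at most three actions per state, and encoding length $O(N^2)$.*

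### 5.1 Two unavoidable skeletons

An *in-tree* is a tree whose edges point toward its root. A *model* of $F\in\{H_2,H_3\}$ in $H$ consists of disjoint in-trees $T_x\subseteq H$, one for each vertex $x$ of $F$. For each edge $(x,y)$ of $F$, it also includes an edge of $H$ from the root of $T_x$ to a vertex of $T_y$.

The next lemma is related to the excluded-minor theory of packing directed cycles (Guenin and Thomas, 2011) and uses the same contractions. We give a direct proof.

**Lemma 9.** *If $H$ is strongly connected and no vertex meets all its cycles, then $H$ contains a model of $H_2$ or $H_3$.*

*Proof.* We use induction on the number of vertices and edges, discarding parallel edges. The hypothesis implies that $H$ has at least two vertices.

**Vertices of degree one.** Suppose $(p,q)$ is the only edge leaving $p$ or the only edge entering $q$. Contract it. One of $p,q$ lies on every cycle that meets either of them, so the contracted digraph satisfies the hypothesis and contains a model. If this model uses the merged vertex, we lift it as follows.

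If all its outgoing model edges come from $q$, put $q$ in its place and make $p$ a child of $q$. Otherwise $(p,q)$ is the only edge entering $q$, and we put $p$ in its place. At most one model edge $(q,s)$ then comes from $q$, and only if $p$ is a root. In that case, make $q$ a child of $s$ and use $(p,q)$ as the root's edge.

**Removing an edge.** We may now assume that all in-degrees and out-degrees are at least two. A spanning in-tree and a spanning out-tree with a common root omit some edge $e=(u,v)$, so $H-e$ is strongly connected. By induction, we may assume that a vertex $x$ meets every cycle of $H-e$. Some cycle of $H$ avoids $x$ and hence uses $e$, so $u,v\ne x$.

Order $H-e-x$ topologically. The degree conditions force $v$ to be first and $u$ to be last, with edges $x\to v$ and $u\to x$. If $u=v$, then $H=H_2$. Otherwise the second vertex $s$ has the in-edges $x\to s$ and $v\to s$. The vertex $v$ has another out-neighbor $s'$, which is later than $s$ once we append $x$ to the order.

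**Two disjoint paths.** Place tokens at $s$ and $s'$. While the earlier token is before $u$, advance it along an edge that does not end at the other token. This is possible because its vertex has two later out-neighbors. All vacated vertices precede both tokens, so the tokens trace disjoint paths ending at $u$ and $x$. Neither path contains $v$.

If the paths are $s\rightsquigarrow u$ and $s'\rightsquigarrow x$, take them and $\{v\}$ as the three trees. The edges from $x$ to $v,s$, from $u$ to $x,v$, and from $v$ to $s,s'$ complete a model of $H_3$.

Otherwise, take $s\rightsquigarrow x$ and $v\to s'\rightsquigarrow u$ as the two trees. The edges from $x$ to $s,v$ and from $u$ to $x,v$ complete a model of $H_2$. ∎

### 5.2 Completing the proof of Theorem 8

*Proof.* The hubs on any cycle of the MDP form a closed walk in $H$. A vertex meeting all cycles of $H$ therefore meets all cycles of the MDP, and Proposition 7 proves the first part.

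For the second part, take a model from Lemma 9 and the corresponding instance from Section 3. In both constructions, each non-hub state belongs to one hub $x$, meaning that its copy, module, or selector can be entered only from $x$. We also regard $x$ as belonging to itself.

Identify the hubs with the roots of the model. Add the other tree vertices as new hubs, each with one zero-reward action to its parent. Let $K$ be the number of vertices of $H$. Replace every original transition by a path of length $K$ with the reward on its first transition.

If the original transition goes from a state belonging to $x$ to a hub $y$, route the end of this path through $T_y$, entering at the endpoint of the model edge for $(x,y)$. This is possible because tree paths have fewer than $K$ edges. All other intermediate states are new. The resulting MDP has skeleton $H$.

All gains are divided by $K$, and bias differences between original states reaching the same cycle are unchanged. The strict run is therefore preserved. The number of states grows by a constant factor, and Lemma 3 supplies a discount with $O(N)$ bits. ∎

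### 5.3 Binary rewards

Zhong and Ye (2026) obtain small rewards from polynomials with a high-order zero at one. Their idea applies to any strict run.

**Corollary 10.** *In each class covered by Theorems 1, 2, and 8(2), there are instances with rewards in $\{0,1\}$ on which Howard's policy iteration performs $\exp(N^{\Omega(1)})$ iterations for every discount sufficiently close to one.*

*Proof.* Start from one of our instances, with $N_0$ states and integer rewards in $[0,R]$. Choose a large $k=O(N_0)$ with $2^{-k}R<1/(100N_0^2)$.

There are $2^{k^3+1}$ polynomials of degree at most $k^3$ with coefficients in $\{0,1\}$. Their derivatives of orders $0,\ldots,k-1$ at one take only $2^{O(k^2\log k)}$ joint values. Hence two of them, $F^+$ and $F^-$, have a nonzero difference $F=F^+-F^-$ with a zero of order $m\in[k,k^3]$ at one. Order them so that $F>0$ just below one. Then
$$\lim_{\gamma\to1^-}\frac{F(\gamma^q)}{F(\gamma^{2m})}=\Bigl(\frac q{2m}\Bigr)^m\qquad(m\le q\le2m).$$
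These limits increase from $2^{-m}$ to $1$ with consecutive ratios below $3$. Greedy expansion therefore approximates each $r/R$ within $2^{-m}$ by $\sum_qc_q(q/2m)^m$, with $c_q\in\{0,1,2\}$.

Replace each transition by a path with two segments for each $q$, all of length $2mk^3+1$. The rewards on $c_q$ of these two segments are the coefficients of $F^+(x^q)$. On the rest they are the coefficients of $F^-(x^q)$.

All paths have the same length $L=N_0^{O(1)}$. The path replacing reward $r$ has discounted reward $B(\gamma)+F(\gamma^{2m})r_\gamma/R$, where $B(\gamma)$ is common to all paths and $|r_\gamma-r|\le1/(100N_0^2)$ for $\gamma$ near one. Lemma 3, applied with discount $\gamma^L$, shows that the run is preserved. Subdivision also preserves skeletons, feedback sets, planarity, and the unichain property. ∎

The corollary has no average-reward analogue, since $O(N^3)$ iterations suffice there for binary rewards (Asadi et al., 2025; Zhong and Ye, 2026).

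## 6 Conclusion

On a strongly connected skeleton, Howard's policy iteration is polynomial exactly when one vertex meets all cycles. Dantzig's rule is strongly polynomial on every skeleton, so the same condition determines where the price of algorithmic anarchy is exponential. Neither the unichain condition nor planarity removes that price. We do not know whether the two restrictions together do, or whether our lower bounds can be achieved with two actions per state.
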